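# A Short Proof That NN_k Lies Between NC_k and AC_k

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Shawe-Taylor, Anthony and Kern defined classes $NN_k$ by means of polynomial-size feedforward neural networks with limited fan-in, depth and fixed-point accuracy, and proved that $NC_k\subseteq NN_k\subseteq AC_k$. We give a short, self-contained proof. Each weighted sum is bracketed as a balanced binary tree. The partial sums take only polynomially many values, so every gate of the resulting network can be replaced by its table. The argument needs no communication protocols, no conversion to threshold gates and no arithmetic circuits. At the same depth bound, it also covers polynomial fan-in combined with logarithmic accuracy.*

**Keywords**—Neural networks, Boolean circuits, Circuit complexity, Fan-in, Circuit depth, Fixed-point accuracy.

## 1. INTRODUCTION

A neuron differs from a boolean gate in having signed weights, a many-valued output and a nonlinear activation function. To compare the two as models of parallel computation, one needs to know what these features cost in circuit size and depth.

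Shawe-Taylor, Anthony and Kern (1992) answered this for networks with boolean inputs and output. Their class $NN_k$ consists of the functions computed by polynomial-size networks with monotonic activation functions whose fan-in $\Delta$, depth $h$ and fixed-point accuracy of $b$ bits satisfy

$$\log\Delta=O(\sqrt{\log n}),\qquad b\log\Delta=O(\log n),\qquad h\log\Delta=O(\log^k n).\tag{1}$$

Their main theorem states that, for every $k$,

$$NC_k\subseteq NN_k\subseteq AC_k .$$

The difficulty is in the second inclusion. The original proof removes negative weights, replaces each neuron by $2^b$ threshold neurons, and designs a communication protocol for these. It then turns the protocol into a circuit by the theorem of Karchmer and Wigderson (1988) and merges layers of AND gates.

The closest later work is by Beiu, Peperstraete, Vandewalle and Lauwereins (1994) and Beiu and Taylor (1996). As their abstracts describe it, they build threshold gates from trees of binary adders. This allows almost polynomial fan-in and gives circuits of constant fan-in, at the cost of a logarithmic factor in depth. One can also reach $AC_k$ by assembling each neuron from circuits for multiplication by the weights, a tree of constant-depth adders (see Chandra, Stockmeyer, & Vishkin, 1984), and a table for the activation function.

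The proof given here has two steps. Bracketing the sums reduces the fan-in to two. A gate with two arguments, each having polynomially many values, is then a polynomial-size OR of ANDs. No number is ever written in binary, so there are no carries or signs to handle. One formula, equation (2) below, deals with multiplication, addition and activation together. The circuit has essentially the original depth, and the size bound for $N$ neurons changes from $N2^b(2\Delta)^{2b+\log\Delta+1}$ to $18N\Delta^3 16^b$.

Both steps use familiar ideas. Summation along a binary tree is used in the papers of Beiu and his coauthors. One indicator for each attainable partial sum appears in the totalizer encodings of linear constraints for satisfiability solvers (Bailleux & Boufkhad, 2003; Joshi, Martins, & Manquinho, 2015). Expanding a gate by its table is a many-valued disjunctive normal form. Trees of tabulated gates form the tree evaluation problem, which Cook, McKenzie, Wehr, Braverman and Santhanam (2012) place in a subclass of $AC_1$. Our contribution is to show that these two steps alone prove the second inclusion. No outside result is used.

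Section 2 fixes the definitions. Section 3 proves the first inclusion and the simulation by tables, and Section 4 applies that simulation to neural networks. Section 5 deduces the main theorem and two supplementary results, and Section 6 concludes.

## 2. DEFINITIONS

### 2.1. Networks

A *network* is a finite directed acyclic graph whose sources, the *inputs*, carry boolean variables $x_1,\dots,x_n$ or the constants $0$ and $1$. Every other node is a *gate* and applies a real-valued function to the values of its predecessors. One gate is the *output*. It takes only the values $0$ and $1$, and gates with no path to it are discarded. The *size* is the number of gates, and the *depth* is the length of a longest path. A network is *binary* if every gate has fan-in two. The *values of a node* are those it takes as $x$ ranges over $\{0,1\}^n$.

In a *boolean circuit* the gates are AND and OR, and the negations $\neg x_i$ are available as further inputs. In a *neural network* each gate computes

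$$f(w_1y_1+\dots+w_my_m),$$

where the $y_i$ are the values of its predecessors, the $w_i$ are real *weights*, and the *activation function* $f:\mathbb R\to[0,1]$ is nondecreasing. The function $f$ may vary from gate to gate, and it includes any bias or rounding. At the output it is a threshold function. We write $\theta_t$ for the threshold function that equals $1$ on $[t,\infty)$ and $0$ elsewhere.

A neural network has *$b$ bits of accuracy* if there are units $\alpha,\beta>0$ such that every weight is $i\alpha$ and every value of a node is $j\beta$, with $i,j$ integers and $|i|,|j|\le 2^b$. This is fixed-point representation, with the binary point in any position. Shawe-Taylor et al. (1992) use the same convention when they write a sum of $\Delta$ weights in $b+\log\Delta$ bits and a product in $2b$ bits.

### 2.2. Complexity

A function $g:\{0,1\}^*\to\{0,1\}$ is computed by a family of networks, one for each input length $n$. No uniformity is required. Logarithms are to base two.

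The classes $NC_k$ and $AC_k$ contain the functions computed by boolean circuits of polynomial size and depth $O(\log^k n)$, with constant and unbounded fan-in respectively. The class $NN_k$ contains the functions computed by neural networks of polynomial size, fan-in at most $\Delta$, depth $h$ and $b$ bits of accuracy, subject to (1). We take $\Delta\ge2$ throughout. This loses nothing, since a network of fan-in one computes a literal or a constant.

## 3. PRELIMINARY RESULTS

We begin with the easy inclusion. The argument is that of Shawe-Taylor et al. (1992), with negated inputs treated explicitly.

**PROPOSITION 3.1.** *For every $k$, $NC_k\subseteq NN_k$.*

*Proof.* On boolean values,

$$y_1\wedge\dots\wedge y_m=\theta_m\Big(\sum_i y_i\Big),\qquad y_1\vee\dots\vee y_m=\theta_1\Big(\sum_i y_i\Big),\qquad \neg x=\theta_0(-x).$$

These substitutions turn a circuit into a neural network with at most $n$ more gates and one more layer. The fan-in stays constant and $b=1$ suffices, so (1) holds. ∎

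The next result applies to arbitrary gate functions. All that matters is how many values each node takes.

**PROPOSITION 3.2.** *Suppose that a binary network has size $S$ and depth $d$, and that each node has at most $M$ values. Then its function is computed by a boolean circuit of size at most $2SM^2$ and depth at most $2d$.*

*Proof.* For each node $v$ and each value $c$ of $v$, we construct a circuit node $[v=c]$ that is true exactly when $v$ has value $c$. For an input variable these nodes are $x_i$ and $\neg x_i$. For a constant input we use the constant $1$.

Take the gates in topological order. If $v$ applies the function $\varphi$ to the nodes $p$ and $q$, put

$$[v=c]\;=\bigvee_{(s,t)\,:\,\varphi(s,t)=c}\big([p=s]\wedge[q=t]\big),\tag{2}$$

where $s$ and $t$ range over the values of $p$ and $q$. On a given input, $[p=s]\wedge[q=t]$ is true only for the pair $(s,t)$ that actually occurs. That pair appears in (2) exactly when $v$ has value $c$, so (2) is correct.

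Each gate costs at most $M^2$ ANDs and $M$ ORs, in two layers. If $o$ is the output of the network, the circuit outputs $[o=1]$. (If $o$ never equals $1$, the function is constant and one gate suffices.) ∎

## 4. NETWORK CONVERSION

### 4.1. Reducing the Fan-in to Two

**PROPOSITION 4.1.** *A neural network of size $N$, depth $h$, fan-in at most $\Delta$ and $b$ bits of accuracy computes the same function as a binary network of size at most $N\Delta$ and depth at most $h\lceil\log\Delta\rceil$ in which each node has at most $3\Delta4^b$ values.*

*Proof.* Give each gate of fan-in one a second edge, of weight zero, from the constant $0$. Replace each gate $f(w_1y_1+\dots+w_my_m)$ by a balanced binary tree whose leaves are its $m$ predecessors. Each internal node of the tree forms the sum of the terms $w_iy_i$ over the leaves below it, and the root then applies $f$. Every such node is a function of its two children: it adds their values, first multiplying any child that is a leaf by its weight. The tree has $m-1$ gates and depth $\lceil\log m\rceil$, which gives the bounds on size and depth.

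Each root has the same value as the neuron it replaces, so the roots and inputs have at most $2^{b+1}+1$ values. Every other gate holds a sum of at most $\Delta$ terms $w_iy_i$. Such a sum equals $r\alpha\beta$ for an integer $r$ with $|r|\le\Delta4^b$, so it has at most $2\Delta4^b+1$ values. Both counts are at most $3\Delta4^b$. ∎

### 4.2. Passing to a Boolean Circuit

Apply Proposition 3.2 to this binary network, with $S\le N\Delta$ and $M=3\Delta4^b$. We obtain a boolean circuit for the same function with

$$\text{size}\le 18N\Delta^3\,16^b,\qquad \text{depth}\le 2h\lceil\log\Delta\rceil.\tag{3}$$

## 5. COMPLEXITY RESULTS

**THEOREM 5.1** (Shawe-Taylor, Anthony, & Kern, 1992). *For every $k$,*

$$NC_k\subseteq NN_k\subseteq AC_k.$$

*Proof.* The first inclusion is Proposition 3.1. For the second, since $\log\Delta\ge1$, conditions (1) give $b=O(\log n)$ and $\log\Delta=O(\log n)$. The size in (3) is therefore polynomial, and the depth is at most $4h\log\Delta=O(\log^k n)$. ∎

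The main proof is now complete. It used the first two conditions of (1) only through the weaker condition

$$b+\log\Delta=O(\log n),\tag{4}$$

and it did not use monotonicity. Also, every AND gate in (2) has fan-in two. Applying De Morgan's laws to the circuit for $[o=0]$ gives instead binary OR gates and unbounded AND gates, the form obtained in the original paper.

The same construction handles linear threshold networks, in which every activation function is a threshold function. Theorem 5.3 of Shawe-Taylor et al. (1992) treats fan-in $O((\log n)^{1-\epsilon})$ by means of a bound on the integer weights of threshold functions. We need no such bound.

**THEOREM 5.2.** *Let $g$ be computed by polynomial-size linear threshold networks with arbitrary real weights, fan-in $\Delta=O(\log n)$ and depth $h$, where $h\log\Delta=O(\log^k n)$. Then $g\in AC_k$.*

*Proof.* In Proposition 4.1, accuracy was used only to count values. Here every $y_i$ is $0$ or $1$, so a partial sum has at most $2^\Delta$ values whatever the weights are. Apply Proposition 3.2 with $M=2^\Delta=n^{O(1)}$. ∎

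Finally, the passage to binary networks can be reversed. The proof uses the classical device of writing a function as a difference of two increasing functions.

**THEOREM 5.3.** *A function lies in $NN_k$ if and only if it is computed by binary networks of polynomial size and depth $O(\log^k n)$ with polynomially many values at each node. Moreover, $NN_k$ is unchanged if we require $\Delta=2$, or if we replace the first two conditions of (1) by (4).*

*Proof.* Proposition 4.1 produces such binary networks, even under (4). For all the assertions it therefore suffices to convert such binary networks into neural networks with $\Delta=2$, $b=O(\log n)$, and size and depth larger by a constant factor.

Let $M\ge2$ bound the number of values at a node. Rename the values of each node as elements of $D=\{0,\dots,M-1\}$, leaving those of the inputs and output unchanged. Extend each gate function to a map $\varphi:D^2\to D$. For arguments $s,t\in D$, the weighted sum $z=s+Mt$ determines $(s,t)$. Since $0\le\varphi<M$, both

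$$A=Mz+\varphi(s,t)\qquad\text{and}\qquad B=Mz$$

are increasing functions of $z$, with values in $\{0,\dots,M^3-1\}$. As $\varphi(s,t)=A-B$, three neurons of fan-in two, in two layers, replace the gate.

To bring the values into $[0,1]$, divide the value of each neuron other than the output by $M^3$, and multiply its outgoing weights by $M^3$. Extend the activation functions to nondecreasing maps $\mathbb R\to[0,1]$, using $\theta_1$ at the output. The weights are now integers of absolute value at most $M^4$, and the values are multiples of $M^{-3}$ in $[0,1]$. Hence $b=\lceil4\log M\rceil=O(\log n)$ bits suffice. ∎

## 6. CONCLUSIONS

The inclusion $NN_k\subseteq AC_k$ rests on two facts: a sum of $\Delta$ terms can be bracketed to depth $\lceil\log\Delta\rceil$, and at logarithmic fixed-point accuracy its partial sums have polynomially many values. The signs of the weights and the shape of the activation functions play no part.

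The first two conditions of (1) are what makes the original size bound polynomial. Theorem 5.3 shows that relaxing them to (4) does not enlarge the class, provided that the bound on $h\log\Delta$ is kept and each gate may choose its own activation function.

The limit of the method is the count of partial sums. With arbitrary real weights, even a threshold neuron can have $2^\Delta$ of them, so Theorem 5.2 stops at logarithmic fan-in. We make no claim about unlimited accuracy beyond that case.
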